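# Who Ends Up at a New Arm? Talent and Congestion in a Bandit with Experience

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Safronov (2014), a continuum of agents chooses between an old arm and a new arm. Experienced agents have priority for a limited supply of prizes, and talented agents become experienced faster. With the odds of a prize held fixed, patient talented agents are less willing to try the new arm. I ask whether they are also less likely to end up there. They need not be. Under fixed odds and perfect patience, half of every talent ends up at the new arm if private values are uniform, and the share rises with talent if their density is decreasing.

I then study equilibrium odds, when the spread of private values is small and experienced agents stay at their arms. Suppose that agents are patient, and that all but a small minority start as inexperienced slow learners. If the value distribution is unimodal, non-uniform, and symmetric or right-skewed, then in every equilibrium the talented are overrepresented at the new arm, both initially and, in expectation, in the long run. This contradicts Safronov's conjecture and his long-run prediction. For general talent and value distributions, I bound the new arm's expected advantage in talent by a quantity that vanishes with the capacity of the arms. The results cover common and independent prize arrivals. Existence of equilibrium is proved for the latter.

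## 1 Introduction

When a new field of research opens, some young scientists try it, and some of those stay. The composition of the field is decided by those who stay. Models of experimentation usually describe who tries, and it is tempting to read one from the other. This paper shows that the two can be ranked in opposite ways.

I use the model of Safronov (2014). There are two ex ante identical arms. Each agent knows how much she values the prize at the old arm, and learns her value at the new arm only by pulling it. Prizes are scarce and go first to the experienced. When private values do not vary much, an agent remains at the arm where she becomes experienced. A talented agent becomes experienced quickly, so she risks being tied to the new arm before she knows whether she likes it.

Safronov's Proposition 3 shows that, among patient agents, the talented are less willing to try the new arm. It assumes that the odds of receiving a prize are the same as in a model without private values, and he conjectures that this assumption can be dropped. His paper also predicts that the new arm will have fewer talented people in the long run, but it does not compute the long-run composition.

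I first keep the odds fixed and compute this composition for perfectly patient agents. Talent makes an agent less likely to enter the new arm, and also less likely to leave it. For uniform private values the two effects cancel exactly. For decreasing densities the second dominates, and for increasing densities the first does. In weak form, these comparisons hold for any learning technology.

The main result concerns equilibrium odds with a small spread of private values. Let the agents be patient, and let a small talented minority live among inexperienced slow learners. With fixed odds, almost all slow learners would try the new arm. In equilibrium only about half of them can be there at once. By moving between the arms they keep the odds so close that the talented behave as if the odds were fixed. This determines, up to an arbitrarily small error, the initial and expected final share of every talent at the new arm in every equilibrium.

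For any unimodal, non-uniform distribution that is symmetric or right-skewed, the talented are then overrepresented at the new arm at the start and at the end. With enough skewness the new arm gets almost all of the most talented, although it offers the same prizes and ends up with the same size as the old arm.

The second result shows what survives of Safronov's prediction. Suppose again that the spread is small, and that experienced agents fill both arms before anyone has learned her value. Then, for any distributions of talent and values, the new arm gains no expected advantage in talent among later recruits. As a consequence, the reversal disappears as capacity shrinks to zero.

**Literature Review.** The model and the comparison of cutoffs under fixed odds are due to Safronov (2014). Safronov (2016) develops the single-agent results and a two-agent extension. The view of a career as a bandit problem (Gittins and Jones, 1974) goes back to Jovanovic (1979) and Miller (1984).

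Three ideas used below are known. Patient agents experiment longer (Kelly, 1981; Quah and Strulovici, 2013). The use of an arm can be read from the derivative of its value in the outside option (Whittle, 1980). More dispersed valuations can raise or lower demand (Johnson and Myatt, 2006). Section 3 combines these ideas. The main work lies in Section 4, where the odds are endogenous and change over time.

Thomas (2021) studies experimentation with congestion between two agents. Gummadi, Johari and Yu (2012) and Wang and Jia (2021) study large bandit games in which agents follow given learning rules. Michailidis, Ghebreab and Santos (2026) find, using reinforcement-learning agents, that fast learners can gain more from a new route in a congested network. In these papers experience does not confer priority. I know of no earlier derivation of the long-run talent distribution in Safronov's game with private values.

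Section 2 sets up the model. Section 3 treats fixed odds. Section 4 treats equilibrium odds, with a talented minority in part 4.2 and scarce prizes in part 4.3. Section 5 concludes. The longer proofs are in the appendix.

## 2 Model

### 2.1 Arms and agents

A unit mass of agents discounts at rate $r>0$. Arm 1 is old, and arm 2 appears at date 0. Each arm has capacity $\alpha<1/2$. An agent pulls one arm at a time and can switch for free.

A *novice* with talent $\mu$ becomes an *expert* at rate $\mu$, at the arm she is pulling. The talents are $0<\mu_0<\dots<\mu_K$. At date 0 there is a mass $n_k>0$ of novices with talent $\mu_k$. The remaining mass, which is less than $\alpha$ and may be zero, consists of experts at the old arm.

An agent values a prize at arm $i$ at $\theta_i=1+\varepsilon\xi_i$, where $\varepsilon\in(0,1]$ is the *spread*. Her types $\xi_1,\xi_2$ are independent of each other and of talent. Each has distribution $F$ on $[0,1]$, with mean $\bar\xi$ and a density $f$ that is continuous and positive on $(0,1)$. She knows her talent and $\xi_1$.

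Prizes arrive at each arm with Poisson intensity $\lambda$. Under a *common clock*, as in Safronov (2014), all agents have the same arrival times. Under *private clocks*, arrival times are independent across agents and aggregates are deterministic. An agent who is pulling the new arm at one of its arrival times learns $\xi_2$, whether or not she gets the prize. She is then *informed*.

Let $\beta_i$ and $\gamma_i$ be the masses of novices and experts at arm $i$. At an arrival, an expert receives a prize with probability $\pi_i$ and a novice with probability $a_i$, where

$$
\pi_i=\min\{1,\alpha/\gamma_i\},\qquad
a_i=\begin{cases}\min\{1,(\alpha-\gamma_i)/\beta_i\}&\text{if }\gamma_i<\alpha,\\ 0&\text{if }\gamma_i\ge\alpha.\end{cases}\tag{1}
$$

This is Safronov's rule, apart from the convention at the single point $(\gamma_i,\beta_i)=(\alpha,0)$.

**Definition 1** *In an equilibrium, experts stay at their arms, novices choose optimally given the odds, and the odds are generated by these choices through (1). Under a common clock, aggregates may depend on the past arrival times at the new arm.*

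Like Safronov, I restrict attention to experts who stay. Lemma 2 verifies that they want to when the spread is small. Statements about behavior hold for almost every agent, date and history. All results apply to both kinds of clock, except the next one, which is proved in the appendix.

**Proposition 1** *With private clocks, an equilibrium exists.*

The total mass of experts, $\Gamma(t)=1-\sum_k n_ke^{-\mu_kt}$, does not depend on behavior. Define $T$ by $\Gamma(T)=2\alpha$.

### 2.2 The novice's problem

Let

$$
v_i(t)=E_t\int_t^\infty re^{-r(s-t)}\pi_i(s)\,ds\in[\alpha,1],\qquad w_i^\mu=\frac{ra_i+\mu v_i}{r+\mu}\in(0,1].
$$

Up to a constant factor, a novice with talent $\mu$ maximizes $E\int_0^\infty e^{-(r+\mu)t}\theta_{i(t)}w^\mu_{i(t)}\,dt$, where $i(t)$ is the arm she pulls if still a novice. In units of $\varepsilon$, her flow gain from the new arm is

$$
\Delta^\mu=\xi_2w_2^\mu-\xi_1w_1^\mu+p^\mu,\qquad p^\mu=\frac{w_2^\mu-w_1^\mu}{\varepsilon}.\tag{2}
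$$

An informed novice follows the sign of $\Delta^\mu$. Compared with her, an uninformed novice suffers a flow *loss* of $E(\Delta^\mu)^+$ at the old arm and $E(\Delta^\mu)^-$ at the new arm, where the expectation is over $\xi_2$.

Let $L(t,\xi_1)$ be her least expected loss from $t$ on, discounted at rate $r+\mu$. Let $I(t,\xi_1)$ be the value of $L$ if she has just missed an arrival at the new arm. With private clocks, $I=L$. Between arrivals the Bellman equation is

$$
(r+\mu)L=\dot L+\lambda(I-L)+\min\{E(\Delta^\mu)^+,\;E(\Delta^\mu)^--\lambda I\}.
$$

An uninformed novice therefore follows the sign of

$$
E\Delta^\mu+\lambda I.\tag{3}
$$

**Lemma 1** *One has $0\le L,I\le 1/(r+\mu)$. All novices with talent $\mu$ pull the new arm if $p^\mu>1$, and the old arm if $p^\mu<-1-\lambda\sup_{\xi_1}I$. In particular, none of them pulls arm $j$ if $w_i^\mu-w_j^\mu>C\varepsilon$, where $C=1+\lambda/(r+\mu_0)$.*

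**Proof.** By (2), $|\Delta^\mu-p^\mu|\le1$. Following the sign of $p^\mu$ thus gives a flow loss of at most 1. The rest follows from (2) and (3). ■

Differences in odds of order $\varepsilon$ matter in (2) as much as private types do. This is why a small spread does not by itself justify treating the odds as equal.

## 3 Fixed odds

In this section the arms offer the same odds and agents are perfectly patient. This is the limit considered in part 2 of Safronov's Proposition 3. A novice then maximizes her expected type at the arm where she becomes experienced. Her gain is $\Delta=\xi_2-\xi_1$, and she discounts at rate $\mu$.

### 3.1 Trying and staying

The problem is stationary, so she tries the new arm at once or never. If she tries, she learns $\xi_2$ before becoming experienced with probability $\delta=\lambda/(\lambda+\mu)$, and then returns if $\xi_2<\xi_1$. She therefore tries when $\xi_1$ is below the cutoff $c=c(\mu)$ that solves

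$$
c-\bar\xi=\delta\,\Phi(c),\qquad \Phi(c)=E(c-\xi)^+=\int_0^cF.\tag{4}
$$

As $\mu$ increases, the cutoff falls strictly from 1 to $\bar\xi$. This is Safronov's comparison. Subtracting those who return from those who try gives the probability of ending up at the new arm:

$$
S(\mu)=F(c)-\tfrac12\,\delta F(c)^2.\tag{5}
$$

Let $Q=F^{-1}$. I say that $F$ *leans right* if $f$ is unimodal and $f(Q(1-u))\le f(Q(u))$ for all $u<1/2$. This is the meaning of "unimodal and symmetric or right-skewed" throughout the paper. It covers all symmetric unimodal densities and all nonincreasing densities.

**Proposition 2**

1. *$S(\mu)\to1/2$ as $\mu\to0$, and $S(\mu)\to F(\bar\xi)$ as $\mu\to\infty$.*
2. *$S'(\mu)$ has the sign of $\int_0^c[f(s)-f(c)]F(s)\,ds$. Thus $S\equiv1/2$ if $F$ is uniform, and $S$ is strictly increasing (decreasing) if $f$ is strictly decreasing (increasing).*
3. *If $F$ leans right, then $F(c(\mu))>1/2$ for every $\mu$. If it is also non-uniform, then $S(\mu)>1/2$ for every $\mu$.*

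**Proof.** Part 1 follows from (4) and (5). By (4), $dc/d\delta=\Phi(c)/(1-\delta F(c))$. Hence

$$
\frac{dS}{d\delta}=f(c)\Phi(c)-\tfrac12F(c)^2=\int_0^c[f(c)-f(s)]F(s)\,ds,
$$

which gives part 2, since $\delta$ falls with $\mu$.

For part 3, note that $Q'=1/f(Q)$. Leaning right implies

$$
Q'(1-u)\ge Q'(y)\quad\text{whenever } u\le y\le1-u.\tag{6}
$$

So $\bar\xi-Q(1/2)=\int_0^{1/2}u\,[Q'(1-u)-Q'(u)]\,du\ge0$. Since $c>\bar\xi$, the number $x=F(c)$ exceeds $1/2$. Next,

$$
E(\xi-c)^+=(1-x)^2\int_0^1z\,Q'(1-(1-x)z)\,dz,\qquad E(c-\xi)^+=x^2\int_0^1z\,Q'(xz)\,dz.
$$

By (6), the first integrand is at least the second. By (4), the ratio of the two expectations is $1-\delta$. Therefore $2S-1=(1-\delta)x^2-(1-x)^2\ge0$.

Equality requires equal integrands. The function $J(u)=Q'(1-u)$ is nonincreasing on $(0,1/2]$ by (6). Equal integrands give $J((1-x)z)=Q'(xz)\le J(xz)$ whenever $xz\le1/2$. As $1-x<x$, $J$ must be constant. Then $Q'$ equals this constant on $[1/2,1)$ and on $(0,x]$, so $F$ is uniform. ■

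### 3.2 Other ways of learning

The monotone comparisons do not depend on Poisson learning. Let an agent at the new arm observe any process of signals about $\xi_2$, the same for all talents, for which optimal policies exist.

**Proposition 3** *The probability of ending up at the new arm is nondecreasing in talent if $f$ is nonincreasing, and nonincreasing in talent if $f$ is nondecreasing. It equals $1/2$ if $F$ is uniform.*

**Proof.** Let $W_\mu(s)$ be the maximal value of $E[(\xi_2-s)\mathbf 1\{\text{she ends up at the new arm}\}]$. It is a maximum of affine functions of $s$. So for almost every $s$, an agent with $\xi_1=s$ ends up at the new arm with probability $-W_\mu'(s)$. Also $W_\mu(0)=\bar\xi$ and $W_\mu(1)=0$.

An agent with talent $\nu<\mu$ can follow the policy of talent $\mu$ until an independent exponential time with rate $\mu-\nu$, and never switch afterwards. Hence $W_\nu\ge W_\mu$.

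The overall probability is $-\int fW_\mu'$. A nonincreasing $f$ is a positive mixture of indicators of intervals $[0,b]$, each contributing $\bar\xi-W_\mu(b)$. A nondecreasing $f$ is a positive mixture of indicators of intervals $[b,1]$, each contributing $W_\mu(b)$. The claims follow. ■

## 4 Equilibrium odds

Fixed odds are generally inconsistent with equilibrium. If $F$ leans right, more than half of every talent goes to the new arm, and this changes the odds there. I now return to Definition 1.

### 4.1 A small spread of types

The next lemma, proved in the appendix, is a version of Safronov's Lemma 5, which is stated there without proof. Limits are taken as $\varepsilon\to0$ with the other parameters fixed. They are uniform over equilibria, dates and histories.

**Lemma 2** *Let $M=(r+\mu_0+\lambda)/\mu_0$. In every equilibrium:*

1. *whenever $\pi_j\ge\pi_i$, one has $v_i-v_j\le M\varepsilon$;*
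2. *$\pi_1$ and $\pi_2$ converge to $\pi^*(t)=\min\{1,2\alpha/\Gamma(t)\}$, and $\gamma_1-\gamma_2\to0$ for $t\ge T$;*
3. *$a_1,a_2\le2\alpha+o(1)$;*
4. *for small $\varepsilon$, no expert gains by leaving her arm.*

Thus the arms end up with almost equal sizes. The question is who fills them.

### 4.2 A talented minority

Call talent $\mu_0$ *slow* and the other talents *fast*. The *initial share* of a talent is the fraction of its novices at the new arm just after date 0. Bounds on it are meant to hold for almost every sufficiently small $t>0$. Its *final share* is the expected fraction of its date-0 novices who become experts at the new arm.

**Theorem 1** *Fix $\alpha$, $\lambda$, $F$, the fast talents $\mu_1<\dots<\mu_K$, and $\zeta>0$. There is $\eta>0$ such that, whenever $r$, $\mu_0$ and $1-n_0$ are all below $\eta$, the following holds in every equilibrium for all sufficiently small $\varepsilon$.*

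1. *The initial and final shares of the slow talent are within $\zeta$ of $1/2$.*
2. *The initial share of each fast talent $\mu_k$ is within $\zeta$ of $F(c(\mu_k))$, and its final share is within $\zeta$ of $S(\mu_k)$.*

A slow learner expects to be a novice for a long time, so she reacts to very small differences in novices' odds. Such differences are negligible for a fast learner, who cares about where she will be an expert. Experts face no congestion until the arms fill. By then nearly all slow learners are informed, and they divide evenly between the arms with almost no inducement. Being an expert is therefore worth almost the same at both arms, even relative to $\varepsilon$. So the fast learners face the problem of Section 3, and the slow learners take the remaining places.

The proof is in the appendix. Taking $\zeta$ and $\eta$ small and applying Proposition 2 gives the following.

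**Corollary 1** *Fix $\alpha$, $\lambda$, $F$ and the fast talents. If $r$, $\mu_0$, $1-n_0$, and then $\varepsilon$, are small enough, every equilibrium has these properties.*

1. *Among the fast talents, the initial share falls with talent. If $F$ leans right, every fast talent nevertheless has a higher initial share than the slow one.*
2. *If $F$ leans right and is not uniform, every fast talent has a final share above $1/2$ and above that of the slow talent. Measured by expected masses, the talent distribution of the new arm's recruits first-order stochastically dominates that of the old arm's recruits.*
3. *If $f$ is strictly decreasing, the final share strictly increases across all talents. If $f$ is strictly increasing, it strictly decreases.*

Here recruits are agents who become experienced after date 0. Stochastic dominance holds because every fast talent has a final share above the average share, which is close to $1/2$.

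Part 1 contradicts Safronov's conjecture. For a fixed pair $\mu_0<\mu_1$ and all small $r$, the talented are more willing to try the new arm when the spread is small. The other half of the conjecture, that the ranking does not depend on $f$, fails as well. If $F(\bar\xi)<1/2$ and $\mu_1/\lambda$ is large, then $F(c(\mu_1))<1/2$ and the ranking is reversed.

Part 2 contradicts his long-run prediction, and the effect can be large. For $F(x)=x^{1/100}$ one has $F(\bar\xi)=101^{-1/100}\approx0.955$. The new arm then gets about 95 percent of a sufficiently talented minority. Smaller exponents bring this share arbitrarily close to one.

### 4.3 Scarce prizes

In Theorem 1 the talented settle long before the arms fill. I now show that the reversal disappears when the arms fill early. In this part $r$, $F$ and the distribution of talent are unrestricted.

Let $X_k$ be the expected mass of recruits with talent at least $\mu_k$ at the new arm, minus the same mass at the old arm.

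**Theorem 2** *As $\varepsilon\to0$, uniformly over equilibria and for every $k$,*

$$
X_k\le\alpha+\tfrac12\lambda T+o(1).
$$

*Under a common clock, conditional on no prize arriving at the new arm before $T$, the corresponding difference among those recruited after $T$ is at most $o(1)$.*

For a given talent distribution with no initial experts, $T=O(\alpha)$, so the bound vanishes with capacity.

The difficulty is that talents cannot be compared date by date. A talented agent may start experimenting after a slower agent has already tried the new arm and left. The comparison that does hold concerns cumulative time.

**Lemma 3** *Suppose $\gamma_1,\gamma_2\ge\alpha$ from date $t_0$ on. Take two novices with talents $\nu<\mu$, the same types and the same clock, both uninformed at $t_0$. Let them follow their strategies as if they never became experienced. For every $t>t_0$, the slower one spends, in expectation, at least as much of $[t_0,t]$ at the new arm.*

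**Proof.** Since $a_1=a_2=0$, each agent's gain (2) is a positive multiple of $\theta_2v_2-\theta_1v_1$. After rescaling, the two have the same gains and losses and differ only in discounting. Losses are nonnegative, so the slower agent's $I$ is strictly larger unless both are zero.

If both are zero, (3) vanishes for at most one value of $\xi_1$ at each date, and this case can be ignored. Hence, while both are uninformed, the slower agent pulls the new arm whenever the faster one does. She is therefore informed no later.

An agent's expected time at the new arm while uninformed, up to $t$, equals $\Pr(\text{informed at }t)/\lambda$. This is weakly larger for the slower agent. Informed agents follow the same rule, so her time there while informed is also weakly larger. ■

**Proof of Theorem 2.** Fix $t_0>T$. By Lemma 2, for small $\varepsilon$ both arms are full from $t_0$ on, and recruits before $t_0$ contribute at most $\gamma_2(t_0)=\Gamma(t_0)/2+o(1)$ to $X_k$.

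Let $g_l(t)=n_l\mu_le^{-\mu_lt}$ be the flow of recruits with talent $\mu_l$. Let $x_l(t)$ be the probability that a novice with this talent is at the new arm. Put $P(t)=\sum_{l\ge k}g_l/\sum_lg_l$, which is nonincreasing, and $h_l(t)=\mathbf 1\{l\ge k\}-P(t)$. Recruits after $t_0$ contribute

$$
\int_{t_0}^\infty\sum_{l\ge k}g_l(2x_l-1)\,dt=E\int_{t_0}^\infty P\,d(\gamma_2-\gamma_1)+2\int_{t_0}^\infty\sum_lh_lg_lx_l\,dt.\tag{7}
$$

The first integral on the right is $o(1)$ along every history, by Lemma 2 and integration by parts.

Write $x_l=e^{-\lambda t_0}\tilde x_l+(1-e^{-\lambda t_0})\hat x_l$, where $\tilde x_l$ is conditional on the agent's clock having no arrival at the new arm before $t_0$. Since $\sum_lh_lg_l\hat x_l\le P(1-P)\sum_lg_l$, the part of (7) involving $\hat x$ is at most $\lambda t_0/2$.

It remains to show that the part involving $\tilde x$ is nonpositive. Since $\sum_lh_lg_l=0$,

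$$
\sum_lh_lg_l\tilde x_l=-\sum_{j\ge1}(\tilde x_{j-1}-\tilde x_j)A_j,\qquad A_j=\sum_{l\ge j}h_lg_l.
$$

I claim that each $A_j$ is nonincreasing in $t$. Let $\psi=\sum_lg_l\mu_lh_l/\sum_lg_l$, so that $\psi=-\dot P\ge0$. Then

$$
\dot A_j=-\sum_{l\ge j}g_l(\mu_lh_l-\psi).
$$

The numbers $\mu_lh_l$ are nonpositive for $l<k$ and nondecreasing for $l\ge k$. So once $\mu_lh_l-\psi$ is positive, it stays positive for larger $l$. The sum over all $l$ is zero, so every tail sum is nonnegative. This proves the claim.

By Lemma 3, $Y_j(t)=\int_{t_0}^t(\tilde x_{j-1}-\tilde x_j)\,ds\ge0$. Since $A_j$ vanishes exponentially,

$$
\int_{t_0}^\infty(\tilde x_{j-1}-\tilde x_j)A_j\,dt=-\int_{t_0}^\infty Y_j\dot A_j\,dt\ge0.
$$

Letting $t_0\downarrow T$ gives the first statement. For the second, use the same argument conditionally. The two error terms become $\Gamma(t_0)-\Gamma(T)$ and $\lambda(t_0-T)/2$, and both vanish as $t_0\downarrow T$. ■

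## 5 Conclusion

A talented agent hesitates to try a new arm because she may be unable to leave it, and the same fact keeps her there once she tries. For a patient talented minority and a small spread of values, the balance depends on the shape of the value distribution. Symmetric bell shapes and right skewness favor the new arm. A new field may thus collect a large share of the best people without paying more than the old one.

Three questions remain open. Theorem 2 bounds the new arm's advantage but does not establish a strict deficit. Under a common clock, my results describe every equilibrium but do not prove that one exists. Finally, I have not treated large spreads of values, under which experts may switch arms.

## 7 Appendix

### 7.1 Proof of Lemma 2

Take right-continuous versions of $v_1$ and $v_2$. For stopping times $t\le\tau$,

$$
v_i(t)-v_j(t)=E_t\Big[\int_t^\tau re^{-r(s-t)}(\pi_i-\pi_j)\,ds+e^{-r(\tau-t)}\big(v_i(\tau)-v_j(\tau)\big)\Big].\tag{8}
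$$

Both $\pi_1$ and $\pi_2$ are nonincreasing, and each falls at rate at most $\ell=\mu_K/\alpha$. Moreover,

$$
v_i-v_j>M\varepsilon\quad\Longrightarrow\quad\dot\pi_j=0.\tag{9}
$$

This is clear if $\gamma_j<\alpha$. Otherwise $a_j=0$, so $w_i^\mu-w_j^\mu>\mu_0M\varepsilon/(r+\mu_0)=C\varepsilon$ for every talent. By Lemma 1, no novice pulls arm $j$.

*Part 1.* Suppose $\pi_j(t)\ge\pi_i(t)$. Let $\tau$ be the first date from $t$ on at which $v_i-v_j\le M\varepsilon$. By (9), $\pi_j\ge\pi_i$ until $\tau$. Now apply (8).

*Part 2.* Suppose $\pi_i-\pi_j=y>0$ at $t$, and let $\tau$ be the first later date at which this gap is zero. At $t+s$ the gap is at least $y-\ell s$. By (8), and by part 1 applied at $\tau$,

$$
v_i(t)-v_j(t)\ge re^{-r/\ell}\frac{y^2}{2\ell}-M\varepsilon.
$$

If $y^2>4\ell e^{r/\ell}M\varepsilon/r$, the right side exceeds $M\varepsilon$, and by (9) the gap cannot grow. The gap starts at zero, so $|\pi_1-\pi_2|=O(\sqrt\varepsilon)$ at all dates.

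Since $\pi^*$ lies between $\pi_1$ and $\pi_2$, both converge to it. For $t\ge T$ this gives $\alpha/\max\{\gamma_1,\gamma_2\}\to2\alpha/\Gamma$, so $\gamma_1-\gamma_2\to0$.

*Part 3.* Suppose $a_j\ge a_i$ and $a_j>0$. Then $\pi_j=1$, so $\gamma_i\le\alpha+o(1)$. Let $z=\sum_l(\alpha-\gamma_l)^+\le2\alpha$. The mass of novices is at least $1-2\alpha+z-o(1)$, and $a_1\beta_1+a_2\beta_2\le z$. Their average odds are thus at most $2\alpha+o(1)$.

If all novices pull arm $j$, this average is $a_j$. Otherwise Lemma 1 and part 2 give $a_j-a_i=o(1)$. The claim follows in both cases.

*Part 4.* By parts 2 and 3, $\pi_i-a_j\ge\min\{\alpha,1-2\alpha\}-o(1)$ always. So an expert at arm $i$ suffers a flow loss bounded away from zero while she pulls arm $j$ without experience there. During that time she acquires the second experience at rate at most $\mu_K$. By part 2, this is worth $o(1)$ more than staying at arm $i$, even if she knows both types. For small $\varepsilon$ the deviation does not pay. ■

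### 7.2 Proof of Theorem 1

Write $\nu=\mu_0$ and $d=(v_2-v_1)/\varepsilon$. Let $\chi\in(0,1)$ be small and $R$ large. Step 6 specifies them in terms of $\zeta$ and the fixed parameters. Choose, in order:

- $\kappa_1>0$ with $\Pr(\xi_2-\xi_1>\chi)=\frac12-3\kappa_1$;
- $b\in(0,\alpha/8)$ with $1-F(1-8b/\alpha)\le\kappa_1/2$;
- $\kappa_2>0$ with $\Pr(\xi_2-\xi_1>b)=\frac12-2\kappa_2$;
- $\sigma\in(0,\alpha/4)$ small enough for Step 1.

Then $\eta\le\sigma$ is chosen small, and $\varepsilon$ is chosen last. Put $H=\sigma/\nu$. Experience arrives at the same rate at both arms, so the types of the remaining novices of each talent always have distribution $F\times F$.

**Step 1. On $[0,H]$, the fraction of slow novices at the new arm is within $\min\{\kappa_2,\zeta\}$ of $1/2$.**

On this interval slow novices have mass at least $1-2\sigma$, and $\Gamma\le2\sigma$. Hence $\pi_i=1$ and $a_i,w_i^\mu\ge\alpha/2$.

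Also $a_1-a_2\to0$ as $\varepsilon\to0$. Otherwise, by Lemmas 1 and 2, all novices would leave the arm with the lower $a_i$, which would make that $a_i$ equal to 1.

By Lemma 2, both $a_i$ are below 1, so $\beta_i=(\alpha-\gamma_i)/a_i$. Thus $\beta_2/\beta_1=1+O(\sigma)+o(1)$, where the constant in $O(\sigma)$ depends only on $\alpha$. The claim follows for small $\sigma$.

**Step 2. On $[0,H/2]$, a slow novice has $L,I\le B$, and $|p^\nu|\le1+\lambda B$, where $B$ does not depend on $r$, $\nu$, the masses $n_k$, or $\varepsilon$.**

Call a date *bad* if $p^\nu<-b$, and *good* otherwise. By (2),

$$
\Delta^\nu=(\xi_2-\xi_1)w_2^\nu+(1+\varepsilon\xi_1)p^\nu.\tag{10}
$$

At a bad date, an informed slow novice pulls the new arm only if $\xi_2-\xi_1>b$. By Step 1, a fraction at least $\kappa_2$ of slow novices is then both uninformed and at the new arm. An agent spends an expected time of at most $1/\lambda$ in that state. So from any history, the expected length of the remaining bad dates in $[0,H]$ is at most $1/(\lambda\kappa_2)$. Put

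$$
D=\frac1\lambda+\frac1{\lambda\kappa_2}.
$$

An agent who is uninformed at $t\le H/2$ can pull the new arm at good dates and the old arm at bad dates, until she is informed or $H$ is reached. Her flow loss is at most 2, and the expected duration is at most $D$.

By Markov's inequality, she is still uninformed at $H$ with probability at most $2D/H$. Her remaining loss is then at most $1/\nu$. Hence $L\le B=2D+2D/\sigma$. This also holds just after an arrival, so $I\le B$. Slow novices use both arms, so Lemma 1 bounds $p^\nu$.

**Step 3. Nearly all slow novices are informed by $H/2$.**

Consider a slow novice with $\xi_1\le1-8b/\alpha$. At a good date in $[0,H]$, (10) gives $\Delta^\nu\ge b$ whenever $\xi_2\ge1-2b/\alpha$. If she is uninformed and pulls the old arm, her flow loss is thus at least $\rho=b\,[1-F(1-2b/\alpha)]>0$.

Put $h=2(D+3B/\rho)$, and take $\eta$ so small that $(r+\nu)h\le1$. Suppose she is uninformed at the start of a subinterval of $[0,H/2]$ of length $h$. Her expected time uninformed in this subinterval is at most the sum of three terms:

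- $1/\lambda$ at the new arm;
- $1/(\lambda\kappa_2)$ at bad dates;
- $3B/\rho$ at the old arm at good dates, since her discounted loss is at most $B$ and the discount factor exceeds $1/3$.

The sum is $h/2$. So she is still uninformed at the end with probability at most $1/2$.

Let $A$ be the event that at most a fraction $\kappa_1$ of slow novices is uninformed at $H/2$. The types excluded above have probability at most $\kappa_1/2$. Iterating over subintervals and using Markov's inequality gives

$$
\Pr\nolimits_t(\text{not }A)\le\frac2{\kappa_1}\,2^{-\lfloor\sigma/(4h\nu)\rfloor}\qquad\text{for }t\le H/4.\tag{11}
$$

**Step 4. On $A$, $|d(H/2)|\le\chi+O(\varepsilon)$.**

Take either labeling $i,j$ of the arms. Let $\tau$ be the first date from $H/2$ on at which $v_i-v_j\le\chi\varepsilon$. Consider a date in $[H/2,\tau)$ with $\gamma_j\ge\alpha$. Then $a_j=0$, and

$$
\theta_iv_i-\theta_jv_j=\theta_i(v_i-v_j)-\varepsilon(\xi_j-\xi_i)v_j>\varepsilon\,[\chi-(\xi_j-\xi_i)^+].
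$$

So an informed slow novice pulls arm $j$ only if $\xi_j-\xi_i>\chi$. The uninformed are at most a fraction $\kappa_1$ of slow novices.

After $H/2$, fast talents supply at most a fraction $(2\mu_K/\nu)e^{-(\mu_1-\nu)\sigma/(2\nu)}$ of the flow of recruits. This is below $\kappa_1$ for small $\eta$. Arm $j$ therefore receives at most a fraction $\frac12-\kappa_1$ of this flow, and

$$
\dot\gamma_j-\dot\gamma_i\le-2\kappa_1\dot\Gamma.\tag{12}
$$

Let $s=\inf\{t:\gamma_j(t)>\alpha\}$, which exceeds $H/2$. Before $s$, $\pi_j=1\ge\pi_i$. Suppose $s<\tau$. At dates arbitrarily close to $s$, some novice pulls arm $j$ although $a_j=0$ and $v_i>v_j$. Lemma 1 gives $a_i=O(\varepsilon)$ at those dates, and (1) gives $\alpha-\gamma_i\le a_i$. Hence $\gamma_j(s)-\gamma_i(s)\le O(\varepsilon)$.

If this difference is positive, then $\Gamma(s)<2\alpha$, so $s<T$. As $\dot\Gamma$ is bounded away from zero on $[0,T+1]$, (12) shows that the difference can remain positive before $\tau$ only for a time $O(\varepsilon)$. Once it is nonpositive, it stays so until $\tau$.

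Since $\pi_i-\pi_j\le(\gamma_j-\gamma_i)^+/\alpha$, it follows that $\int_{H/2}^\tau(\pi_i-\pi_j)^+dt=O(\varepsilon^2)$. By (8), $v_i-v_j\le\chi\varepsilon+O(\varepsilon^2)$ at $H/2$.

**Step 5. On $[0,H/4]$, $|p^\mu|\le3\chi$ for every fast talent $\mu$.**

Up to $H/2$ one has $\pi_1=\pi_2=1$. So (8) gives $|d(t)|\le E_t|d(H/2)|$, and Lemma 2 gives $|d(H/2)|\le M$. As $\nu\to0$, $M$ grows like $1/\nu$, while the bound (11) decays exponentially in $1/\nu$. With Step 4, this gives $|d|\le2\chi$ on $[0,H/4]$ for small $\eta$ and $\varepsilon$.

The definitions imply

$$
(r+\mu)p^\mu=(r+\nu)p^\nu+(\mu-\nu)d.
$$

By Step 2, $|p^\mu|\le2\eta(1+\lambda B)/\mu_1+2\chi$. This is at most $3\chi$ for small $\eta$.

**Step 6. Fast talents behave almost as in Section 3.**

Let $v^*$ be defined from $\pi^*$ as $v_i$ is from $\pi_i$. Then $v^*\ge\alpha$, $|\dot v^*|\le r$, and $v_i\to v^*$ by Lemma 2. Also $|w_i^\mu-v_i|\le r/\mu$. For small $\eta$ and $\varepsilon$ one therefore has $R\le H/4$ and

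$$
|\Delta^\mu-v^*(0)(\xi_2-\xi_1)|\le4\chi\quad\text{on }[0,R].\tag{13}
$$

In Section 3, the least loss of type $\xi_1=s$ is

$$
L^0(s)=\min\Big\{\frac{E(\xi-s)^+}{\mu},\ \frac{E(s-\xi)^+}{\lambda+\mu}\Big\}.
$$

The function $G(s)=\bar\xi-s+\lambda L^0(s)$ vanishes at $c(\mu)$ and has slope at most $-\mu/(\lambda+\mu)$.

Compare the equilibrium problem with the problem of Section 3 scaled by $v^*(0)$. By (13), flow losses differ by at most $4\chi$ until $R$. The least losses from $R$ on both lie in $[0,1/\mu]$. The discount rates differ by $r$. Hence, for $t\le R/2$,

$$
|L-v^*(0)L^0|\le\frac{4\chi+e^{-\mu R/2}}{\mu}+\frac r{\mu^2},
$$

and the same bound holds for $I$. Thus (3) is uniformly close to $v^*(0)G(\xi_1)$.

Choose $\chi$ small and $R$ large, and later $\eta$ small. Then, for all pairs $(\xi_1,\xi_2)$ outside a set of probability $\zeta/2$, a fast novice acts on $[0,R/2]$ exactly as in Section 3. She is still a novice at $R/2$ with probability at most $\zeta/2$. This proves the claim about her final share. The claim about her initial share follows because the informed fraction tends to zero as $t\to0$.

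The initial share of the slow talent is given by Step 1. Its final share is within $O(\eta)+o(1)$ of $1/2$, because $\gamma_2(\infty)\to1/2$ and $n_0>1-\eta$. ■

### 7.3 Proof of Proposition 1

Describe the plan of a novice with given $(\mu_k,\xi_1)$ by two probabilities, both conditional on her remaining a novice. Let $u(t)$ be the probability of being uninformed and at the new arm. Let $y(t,\xi_2)$ be the probability of being informed and at the new arm, given $\xi_2$. With $q(t)=\lambda\int_0^tu$, a plan is feasible if and only if $0\le u\le1-q$ and $0\le y\le q$.

Measurable profiles of feasible plans form a convex, weak\*-compact set. Given the odds, aggregate payoff is affine in the profile. The paths $\gamma_i$ and $v_i$ depend continuously on the profile, under locally uniform convergence.

*Approximation.* Let $\mathcal A(\gamma_i,\beta_i)$ be the novice odds in (1), except that $\mathcal A(\alpha,0)=[0,1]$. This correspondence has convex values and a closed graph. Divide time into cells of length $1/N$. On each cell, require $a_i$ to be a constant in $\mathcal A$, evaluated at the initial $\gamma_i$ and the average $\beta_i$ of the cell. Require the profile to maximize aggregate payoff given $a$ and $v$.

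A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values (Fan, 1952; Glicksberg, 1952). So these requirements have a solution for each $N$.

*Passage to the limit.* Along a subsequence, the profiles converge weak\*. The functions $\gamma^N$, $v^N$ and $L^N$ are uniformly Lipschitz, so they can be taken to converge locally uniformly. Also $q^N(t,\cdot)$ converges weakly for each $t$.

Fix $t$, and let $(\beta,a)$ be a limit point of the cell averages and odds at $t$. Then $a_i\in\mathcal A(\gamma_i(t),\beta_i)$. Moreover, $\beta_2$ lies between the masses of novices who strictly and who weakly prefer the new arm according to (2) and (3), given $a$ and the limits $v$, $L$, $q$.

Take two limit points with $\beta_2<\beta_2'$. Then $a_2\ge a_2'$ and $a_1\le a_1'$. If $a\ne a'$, everyone who weakly prefers the new arm at $a'$ strictly prefers it at $a$. This gives $\beta_2\ge\beta_2'$, a contradiction. So limit points with different $\beta$ have the same odds.

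For almost every $t$, the masses of novices in the limit profile lie between the extreme limit points. Compute $a$ from this profile by (1). Since $\mathcal A$ is monotone in $\beta_i$, one has $a_i^N(t)\to a_i(t)$ almost everywhere, except possibly where $\gamma_i(t)=\alpha$ and $\beta_i(t)=0$.

At those exceptional dates $a_i(t)=0$, and the limit profile does not use arm $i$. Hence the payoffs of the approximating profiles converge to the payoff of the limit profile. Under the limit odds, any other profile earns at most the lower limit of what it earns under the approximating odds. The limit profile therefore maximizes aggregate payoff, and so it is optimal for almost every novice. ■
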